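\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Convergence of mirror descent up to the boundary for image restoration under multiplicative Gamma noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mirror descent on a box with the potential $\sum_j1/x_j$, which Yang, Ratti and Guo use for deblurring under multiplicative Gamma noise. Their convergence proof needs the pixels to stay away from zero, and with blur this can fail for every initialization. We prove that the iterates have finite length and converge to a critical point, whether or not some pixels tend to zero. The result holds for all inverse-power potentials and all smooth objectives definable in a polynomially bounded $o$-minimal structure, without convexity or strict complementarity. The step sizes may vary. Under a sufficient decrease test they may have any upper bound below $2/L$, and this threshold is sharp for finite length. We also determine the optimal smoothness constant of the Gamma fidelity, and we show that the objective gap is always $O(k^{-1/2})$, with an explicit leading coefficient.
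\end{abstract}

\section{Introduction}

Radar, ultrasound and laser images are corrupted by speckle. A blurred and speckled observation of an image $x$ is usually modeled as
\[
y_i=(Ax)_i\,\mathsf g_i,\qquad i=1,\dots,m,
\]
where the $\mathsf g_i$ are Gamma variables of mean one. The negative log-likelihood is the nonconvex fidelity of Aubert and Aujol \cite{AA}, whose gradient is not Lipschitz continuous.

Mirror descent accommodates such objectives by measuring smoothness relative to a potential $h$ \cite{BBT,BSTV}, and it can be combined with learned regularizers \cite{HKLP}. Yang, Ratti and Guo \cite{YRG} showed that the Aubert--Aujol fidelity is smooth relative to $h(x)=\sum_j1/x_j$, and they built a deep equilibrium model on the resulting iteration. Their main result \cite[Theorem 6]{YRG} asserts convergence to a critical point on the box $[0,a]^n$ for a constant step $\tau<1/\bar L$, with an explicit $\bar L$. Its proof uses the claim that each sublevel set lies in a smaller box $[\beta,a]^n$ with $\beta>0$. This is true for pure denoising. With blur, however, the fidelity keeps only $Ax$ away from zero, and the iterates may have to approach the boundary (Example \ref{ex:boundary}). There the Kurdyka--\L{}ojasiewicz (K\L{}) argument of \cite{ABS,BSTV} does not apply.

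Boundary convergence has recently been established for other potentials. Chen and So \cite{CS} treat the Shannon entropy. Chen, Fan and So \cite{CFS} treat subanalytic objectives and separable potentials with closed domain, for which the boundary is at finite distance in the Hessian metric. They also show that their scaled K\L{} inequality fails for Burg's entropy, even for a linear objective. For potentials that blow up at the boundary, convergence of nonconvex iterations is obtained in \cite{QMZ} by assuming that $\nabla h(x^k)$ is bounded, while \cite{DMT} gives guarantees for convex problems with logarithmic barriers. The potential $\sum_j1/x_j$ is more singular than the logarithm, and we know of no earlier convergence proof for it that allows general nonconvex objectives and boundary limits.

In the Hessian metric of this potential, a vanishing pixel escapes to infinity, and the remaining pixels may depend on the manner of its escape. The problem is therefore related to Thom's gradient conjecture \cite{KMP} and to the non-oscillation of gradient trajectories. Non-oscillation was recently proved by Ding \cite{Ding} for analytic potentials, and by Do, Jentzen and Kuckuck \cite{DJK} for definable potentials, including unbounded trajectories. These theorems concern exact solutions of a differential equation. They do not cover steps of nonvanishing size or a changing set of active constraints.

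In this work, we prove finite length and convergence to a critical point for all potentials $\sum_jx_j^{-\alpha}/\alpha$ with $\alpha>0$ (Theorem \ref{thm:main}). For $\alpha=1$, this supplies the missing case of \cite[Theorem 6]{YRG} and enlarges the admissible steps. They may vary, and for a fixed blur kernel and bounded data the fidelity no longer forces them to shrink with the image size (Lemma \ref{lem:L}). Moreover, with $t_k$ the sum of the first $k$ step sizes, the objective $F$ satisfies
\[
\lim_{k\to\infty}\sqrt{t_k}\,\bigl(F(x^k)-F(x^*)\bigr)=\sum_{j:\,x_j^*=0}\sqrt{\partial_jF(x^*)},
\]
whatever its K\L{} exponent (Theorem \ref{thm:rate}).

The geometric plan of the proof is taken from Ding \cite{Ding}. We owe to that paper the choice of an approximating graph, the ball and sphere coordinates around it, the exclusion of radial excursions by means of energy levels, and the selection argument in Appendix \ref{app}. To pass to the algorithm, we construct a Lyapunov function that decreases over a whole projected step. We also find radii at which the two coordinate systems can be compared, although the iterates jump over them. All the ingredients taken from \cite{Ding} are proved here.

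Section \ref{sec:model} describes the model and the algorithm. Section \ref{sec:conv} contains the convergence analysis, and Section \ref{sec:rate} treats the rate and the step sizes. Section \ref{sec:end} concludes. The tools from $o$-minimal geometry are collected in Appendix \ref{app}.

\section{Variational modeling with mirror descent}\label{sec:model}

\subsection{The objective functional}

Let $A=(a_{ij})\in\R_+^{m\times n}$ have no zero row, and let $y\in\R^m_{++}$. The model of \cite{YRG} minimizes $\Psi=F+\iota_{[0,a]^n}$, where
\begin{equation}\label{eq:model}
F=\mathcal D^{AA}+\lambda R_\theta,\qquad
\mathcal D^{AA}(x)=\sum_{i=1}^m\Bigl(\frac{y_i}{(Ax)_i}+\log (Ax)_i\Bigr).
\end{equation}
Here $\lambda>0$, the learned regularizer $R_\theta$ is real analytic near the box, and $F(x)=+\infty$ if some $(Ax)_i$ vanishes. We work with a larger class of objectives and with the potentials
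\[
h(x)=\sum_{j=1}^n\varphi(x_j),\qquad \varphi(t)=t^{-\alpha}/\alpha,\qquad\alpha>0 .
\]
We write $D_h(x',x)=h(x')-h(x)-\langle\nabla h(x),x'-x\rangle$.

\begin{assumption}\label{ass:F}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $F:[0,a]^n\to(-\infty,+\infty]$ is continuous, is finite on $(0,a]^n$, and has a locally Lipschitz gradient on $\{F<+\infty\}$.
\item The function $\varphi$ and all truncations $\min\{F,c\}$, $c\in\R$, are definable in a fixed polynomially bounded $o$-minimal structure.
\item $Lh-F$ is convex on $(0,a]^n$, where $L>0$.
\end{enumerate}
\end{assumption}

The objective \eqref{eq:model} satisfies (i). On its sublevel sets the numbers $(Ax)_i$ stay in a compact subset of $(0,\infty)$. Hence (ii) holds, for $\alpha=1$, in the structure of globally subanalytic sets. Condition (iii) is verified in Lemma \ref{lem:L}.

A point $x^*$ with $F(x^*)<+\infty$ is \emph{critical} for $\Psi$ if $-\nabla F(x^*)$ lies in the normal cone of the box. Equivalently,
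\begin{equation}\label{eq:kkt}
\partial_jF(x^*)>0\ \Rightarrow\ x_j^*=0,\qquad \partial_jF(x^*)<0\ \Rightarrow\ x_j^*=a .
\end{equation}

\subsection{The mirror descent algorithm}

Starting from $x^0\in(0,a]^n$, the next iterate minimizes $\tau_k\langle\nabla F(x^k),x\rangle+D_h(x,x^k)$ over $(0,a]^n$. Explicitly,
\begin{equation}\label{eq:md}
(x_j^{k+1})^{-1-\alpha}=\max\bigl\{(x_j^k)^{-1-\alpha}+\tau_k\partial_jF(x^k),\ a^{-1-\alpha}\bigr\}.
\end{equation}
For $\alpha=1$ this is the AA-type update of \cite{YRG} whenever the square root in that update is defined.

\begin{assumption}\label{ass:step}
The steps satisfy $0<\underline\tau\le\tau_k\le\bar\tau$. Either $\bar\tau L\le1$, or else $\bar\tau L<2$ and, for some $\gamma>0$ and all $k$,
\begin{equation}\label{eq:test}
F(x^{k+1})\le F(x^k)-\gamma D_h(x^{k+1},x^k).
\end{equation}
\end{assumption}

\begin{example}\label{ex:boundary}
In \eqref{eq:model}, take $A=\frac13\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $y=(3,1)$, $R_\theta=0$ and $a=10$. The gradient $A^\top\bigl((Ax-y)/(Ax)^2\bigr)$ vanishes only at $(5,-1)$. If some $x_j=10$, then $Ax>y$ and the gradient is positive. Thus no critical point lies in $(0,a]^2$, and any sequence converging to a critical point has a pixel tending to zero.
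\end{example}

\section{Convergence analysis of mirror descent up to the boundary}\label{sec:conv}

The letters $c,C$ denote positive constants that may change from line to line, and $\B(q,r)$ is a closed Euclidean ball.

\subsection{Smooth adaptability and Euclidean coordinates}

\begin{lemma}[Optimal smoothness constant]\label{lem:L}
Let $\alpha=1$. The smallest $L$ for which $Lh-\mathcal D^{AA}$ is convex on $(0,a]^n$ is
\[
L_A=\max_{1\le j\le n}\ \sum_{i:\,a_{ij}>0}\frac{y_i}{a_{ij}} .
\]
Consequently, \eqref{eq:model} satisfies Assumption \ref{ass:F} with $L=L_A+\frac12\lambda a^3\max_{[0,a]^n}\|\nabla^2R_\theta\|$.
\end{lemma}

\begin{proof}
The Hessian of $\mathcal D^{AA}$ in a direction $w$ is $\sum_i\bigl(2y_i(Ax)_i^{-3}-(Ax)_i^{-2}\bigr)(Aw)_i^2$, and that of $h$ is $2\sum_jw_j^2/x_j^3$. The Cauchy--Schwarz inequality and $(Ax)_i\ge a_{ij}x_j$ give
\[
\frac{(Aw)_i^2}{(Ax)_i^3}\le\sum_j\frac{a_{ij}w_j^2}{x_j(Ax)_i^2}\le\sum_{j:\,a_{ij}>0}\frac{w_j^2}{a_{ij}x_j^3},
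\]
so $L_A$ is admissible. Now let $w$ be the $j$th unit vector, let $x_j=t$, and let the other coordinates equal $t^2$. As $t\downarrow0$, the ratio of the two Hessians tends to $\sum_{i:a_{ij}>0}y_i/a_{ij}$. The last assertion follows from $\nabla^2h\succeq2a^{-3}\mathrm{Id}$, as in \cite[Lemma 4]{YRG}.
\end{proof}

\begin{remark}
The constant in \cite[Lemma 2]{YRG} is at least $\sum_iy_i/\min\{a_{ij}:a_{ij}>0\}$, so the above $L$ never exceeds $\bar L$. For a convolution, the sum defining $L_A$ runs over one blur window instead of the whole image.
\end{remark}

From now on, Assumptions \ref{ass:F} and \ref{ass:step} are in force. As in \cite{CFS}, we flatten the Hessian metric. Define $z^k\in\R^n_+$ and $\Delta^k$ by
\[
x^k=\chi(z^k),\qquad \chi(t)=\Bigl(a^{-\alpha/2}+\frac{\alpha t}{2\sqrt{1+\alpha}}\Bigr)^{-2/\alpha},\qquad \Delta^k=z^{k+1}-z^k,
\]
where $\chi$ acts componentwise. The face $x_j=a$ becomes $z_j=0$, and $x_j\to0$ becomes $z_j\to\infty$.

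\begin{lemma}\label{lem:flat}
There is a bounded definable function $f$ on $\R^n_+$, with bounded Lipschitz gradient, that equals $F\circ\chi$ within a fixed distance of the iterates. Moreover, $\Delta^k\to0$, and for large $k$,
\begin{align}
&f(z^{k+1})\le f(z^k)-c|\Delta^k|^2,\label{eq:dec}\\
&\tau_k\nabla f(z^k)=-\Delta^k+\nu^k+O(|\Delta^k|^2),\qquad \nu^k\ge0,\quad \nu_j^kz_j^{k+1}=0,\label{eq:step}\\
&f(z^k+w)-f(z^k)\le\langle\nabla f(z^k),w\rangle+\frac L2|w|^2+C\sum_j\bigl(|w_j|+|\partial_jf(z^k)|\bigr)w_j^2.\label{eq:upper}
\end{align}
The last inequality holds whenever $|w|\le c$ and $z^k+w\ge0$.
\end{lemma}

\begin{proof}
We have $\chi'=-(1+\alpha)^{-1/2}\chi^{1+\alpha/2}$, $|\chi''|\le C|\chi'|$ and $(\varphi'\circ\chi)'=1/\chi'$. Hence, uniformly for $|v|\le1$ and $t,t+v\ge0$,
\begin{equation}\label{eq:exp}
\begin{gathered}
\chi(t+v)-\chi(t)=\chi'(t)\bigl(v+O(v^2)\bigr),\qquad D_\varphi(\chi(t+v),\chi(t))=\tfrac12v^2+O(|v|^3),\\
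\chi'(t)\bigl(\varphi'(\chi(t+v))-\varphi'(\chi(t))\bigr)=v+O(v^2).
\end{gathered}
\end{equation}
Since $D_\varphi$ increases as its first argument moves away from the second, both $D_h(x^{k+1},x^k)$ and $D_h(x^k,x^{k+1})$ are at least $c\min\{1,|\Delta^k|^2\}$. Assumption \ref{ass:F}(iii) gives
\begin{equation}\label{eq:rel}
F(x)\le F(x^k)+\langle\nabla F(x^k),x-x^k\rangle+LD_h(x,x^k).
\end{equation}
Together with the optimality of $x^{k+1}$, this yields
\[
F(x^k)-F(x^{k+1})\ge(\tau_k^{-1}-L)D_h(x^{k+1},x^k)+\tau_k^{-1}D_h(x^k,x^{k+1}).
\]
In either case of Assumption \ref{ass:step}, $F$ therefore decreases by at least $c\min\{1,|\Delta^k|^2\}$. As $F$ is bounded below, $\Delta^k\to0$.

Let $\vartheta$ be a nondecreasing semialgebraic $\mathcal C^2$ function that is the identity below $F(x^0)+1$ and constant above $F(x^0)+2$. Then $f=\vartheta\circ F\circ\chi$ has the stated regularity and satisfies \eqref{eq:dec}. The update reads $\varphi'(x_j^{k+1})-\varphi'(x_j^k)=-\tau_k\partial_jF(x^k)-\mu_j$, with $\mu_j\ge0$ and $\mu_j(a-x_j^{k+1})=0$. Multiplying by $\chi'(z_j^k)<0$ and using \eqref{eq:exp} gives \eqref{eq:step}. Finally, \eqref{eq:exp} and \eqref{eq:rel} give \eqref{eq:upper}.
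\end{proof}

Applying \eqref{eq:step} to the preceding step, we also obtain
\begin{equation}\label{eq:free}
\partial_jf(z^k)=O(|\Delta^{k-1}|)\qquad\text{whenever }z_j^k>0 .
\end{equation}

\subsection{A Lyapunov function in moving coordinates}

We will write $z=P(q)+r(q)u$, where the base point $q$ follows the escape to infinity and $u$ stays bounded. A \emph{type} $\mathfrak q$ on $\R^d$ is an ultrafilter in the Boolean algebra of definable subsets, and a \emph{germ} is a definable map on a member of $\mathfrak q$. Every real germ has constant sign on some member and has a limit in $[-\infty,+\infty]$ along $\mathfrak q$. Statements about germs, including $O$ estimates, are meant to hold on some member. For $o$ estimates, the member may depend on the tolerance. We write $q_k\to\mathfrak q$ if each member contains $q_k$ for all large $k$. The case $d=0$ is allowed.

\begin{definition}
A \emph{frame} consists of a type $\mathfrak q$, germs $P\in\R^n$ and $r\ge1$, a set $J\subset\{1,\dots,n\}$ and a number $\beta\ge2$ such that:
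\begin{enumerate}[label=(F\arabic*)]
\item for each $\Omega\in\mathfrak q$, the set $\{q:\B(q,r(q)/2)\subset\Omega\}$ belongs to $\mathfrak q$;
\item $DP$ and $\nabla r$ are bounded, and $G:=DP^\top DP+\nabla r\nabla r^\top\succeq\mathrm{Id}$;
\item $P_j=0$ for $j\in J$, and $P_j/r\to+\infty$ for $j\notin J$;
\item the following fibers are nonempty:
\[
Y_q=\bigl\{u\in\R^n:\ |u|\le\beta,\ u_J\ge0,\ DP^\top u+\tfrac12(|u|^2-1)\nabla r=0\bigr\}.
\]
\end{enumerate}
We call $(q,u)$ \emph{coordinates} of $z$ if $u\in Y_q$ and $z=P(q)+r(q)u$.
\end{definition}

Fix a frame. By (F1), no member of $\mathfrak q$ is nowhere dense, so every germ is $\mathcal C^3$ on an open member. Lemma \ref{lem:log} and (F1) give, for any germ $g$,
\begin{equation}\label{eq:slow}
r\|Dg\|=O(|g|),\qquad\text{and}\qquad r\|Dg\|+r^2\|D^2g\|=o(1)\quad\text{if $g$ is bounded}.
\end{equation}
For the second estimate, apply the first to $g-\lim g$ and to $Dg$.

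Put $S(q,u)=DP+u\nabla r^\top$ and $J(u)=\{j\in J:u_j=0\}$. The equation of the fiber shows that
\begin{equation}\label{eq:S}
S^\top S=G,\qquad S(q,u)^\top w=-\tfrac12|w|^2\nabla r\qquad(u,\,u+w\in Y_q).
\end{equation}
The rows of $S$ indexed by $J(u)$ vanish. At $z=P+ru$ we thus have an orthogonal decomposition
\begin{equation}\label{eq:split}
\nabla f(z)=S\xi+\mu+r\mathsf t,\qquad \mu\in\R^{J(u)},\qquad \mathsf t\perp\operatorname{range}S\oplus\R^{J(u)} .
\end{equation}
Set $\sigma(q,u)=|\mathsf t|$. Informally, $-\xi(q,u)$ is the velocity of the base point and $\sigma(q,u)$ is the speed within the current face of the fiber. The next lemma is the talweg construction of \cite{Kur,DK} with parameters.

\begin{lemma}\label{lem:levels}
There are bounded germs $s_1<\dots<s_N$ and a bounded definable function $\psi_0(q,s)$, nondecreasing and absolutely continuous in $s\in\R$, with $\partial_s\psi_0\ge1/(s_{i+1}-s_i)$ on $(s_i,s_{i+1})$ and with the following property. Uniformly for $u\in Y_q$, the level $s=f(P+ru)$ lies in $[s_1,s_N]$ and satisfies
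\[
\min_i|s-s_i|=O(r^2\sigma(q,u)),\qquad r^2\sigma(q,u)\,\partial_s\psi_0(q,s)\ge1\quad\text{if }s\notin\{s_1,\dots,s_N\}.
\]
\end{lemma}

\begin{proof}
The function $\sigma(q,\cdot)$ is lower semicontinuous on the compact set $Y_q$. For each attained level $s$, choose definably a minimizer $\zeta(q,s)$ of $\sigma$ on that level. By cell decomposition, the attained levels consist of germs $s_1<\dots<s_N$ and some of the intervals between them. We may assume that on each such interval $\zeta$ is $\mathcal C^1$ in $s$, the set $J(\zeta)$ is constant, and each $\partial_s\zeta_j$ is monotone and of constant sign. Since $|\zeta|\le\beta$, it follows that $|\partial_s\zeta_j|\min_i|s-s_i|\le2\beta$.

The vector $\partial_s\zeta$ is orthogonal to the first two terms of \eqref{eq:split}. Differentiating $f(P+r\zeta)=s$ therefore gives $1\le r^2\sigma(q,\zeta)|\partial_s\zeta|$, which proves the first estimate. Let $I(q,\cdot)$ be the piecewise affine function with $I(q,s_i)=i$ that is constant on either side of $[s_1,s_N]$. Put
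\[
\psi_0(q,s)=I(q,s)+\int_{-\infty}^s\sum_j|\partial_s\zeta_j(q,t)|\,dt,
\]
with integrand zero at levels that are not attained. The integral is a finite sum of increments of the $\zeta_j$, so it is bounded and definable.
\end{proof}

Apply Lemma \ref{lem:haus} to the bounded family
\begin{equation}\label{eq:X}
X_q=\bigl\{\bigl(u,\ \mathbf 1_{J(u)},\ \sigma(q,u),\ \chi(z),\ I(q,f(z)),\ \psi_0(q,f(z))\bigr):\ u\in Y_q,\ z=P+ru\bigr\}.
\end{equation}
Let $g$ be the resulting bounded germ, with the entries of $DP$ and $\nabla r$ and all the $s_i$ appended as further components. Define
\[
\xi_i=G^{-1}\nabla s_i,\qquad \omega_i=|Dg\,\xi_i|,
\]
and let $i(s)$ be the smallest index minimizing $|s-s_i|$. From $\langle G\xi_i,\xi_i\rangle=Ds_i\,\xi_i$ and \eqref{eq:slow} we get
\begin{equation}\label{eq:xi}
|\xi_i|^2\le\omega_i,\qquad r|\xi_i-\xi_j|=O(|s_i-s_j|),\qquad r^2|\omega_i-\omega_j|=o(|s_i-s_j|).
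\end{equation}
The velocity of the base point is essentially determined by the level of $f$.

\begin{lemma}\label{lem:vel}
Uniformly for $u\in Y_q$, with $i=i(f(P+ru))$, we have $\xi(q,u)-\xi_i=O\bigl(r(\sigma(q,u)+\omega_i)\bigr)$.
\end{lemma}

\begin{proof}
We may assume $d\ge1$. First let $u=u(q)$ be a definable section. On an open member, it is $\mathcal C^1$ and both $i$ and $J(u)$ are constant. Differentiating the equation of the fiber gives $S^\top Du=-W$, where
\[
W=\sum_ju_j\nabla^2P_j+\tfrac12(|u|^2-1)\nabla^2r .
\]
This matrix is symmetric, $r\|W\|=o(1)$, and $W\xi_i=O(\omega_i)$ by the choice of $g$. By \eqref{eq:split}, the germ $\phi=f(P+ru)$ has gradient $(G-rW)\xi+r^2Du^\top\mathsf t$. Hence
\[
(G-rW)(\xi-\xi_i)=\nabla(\phi-s_i)-r^2Du^\top\mathsf t+rW\xi_i=O(r(\sigma+\omega_i)),
\]
by \eqref{eq:slow} and Lemma \ref{lem:levels}. This proves the estimate along each section.

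Let $\Lambda(q)\in[0,\infty]$ be the supremum over $Y_q$ of $|\xi-\xi_i|/(r(\sigma+\omega_i))$, with $0/0=0$. Condition (F1) and $r\ge1$ force $|q|\to\infty$. If $\Lambda\to\infty$, a section on which the ratio is at least $\min\{\Lambda/2,|q|\}$ would contradict the first part.
\end{proof}

The number $\omega_i$ will measure the perturbation of the motion in the fiber. To absorb it, we truncate the derivative of $\psi_0$ and set
\[
\psi(q,s)=\int_{-\infty}^s\min\Bigl\{\partial_s\psi_0(q,t),\ \frac1{r^2\omega_{i(t)}}\Bigr\}dt,\qquad \frac10=+\infty .
\]
This function is bounded. It is definable because, on each of finitely many intervals, the integrand either equals $\partial_s\psi_0$ or is constant. By Lemma \ref{lem:levels} and \eqref{eq:xi},
\begin{equation}\label{eq:gap}
i<j,\quad r^2\omega_i\le s_j-s_i\quad\Longrightarrow\quad\partial_s\psi\ge\frac1{2(s_j-s_i)}\quad\text{a.e. on }(s_i,s_j).
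\end{equation}

\begin{proposition}[Descent in a frame]\label{prop:lyap}
Suppose that, for $k$ in a set $\mathcal K$, the iterates $z^k,z^{k+1}$ have coordinates $(q_k,u_k),(q_{k+1},u_{k+1})$ with $|u_k|\le\beta-1$ and $q_{k+1}-q_k=O(|\Delta^k|)$. Then there are a bounded function $V$ and numbers $\eps_k\ge0$ such that, for all large $k\in\mathcal K$ with $q_k$ in a suitable member of $\mathfrak q$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $V(q_{k+1},u_{k+1})\le V(q_k,u_k)-c\eps_k$, and $V(q_k,u_k)=\psi(q_k,f(z^k))+o(1)$;
\item $|u_{k+1}-u_k|+|x^{k+1}-x^k|/r+|\Delta^k|^2/r=O(\eps_k)$;
\item $\omega_i+|f(z^k)-s_i|/r^2+|q_{k+1}-q_k+\tau_k\xi_i|/r=O(\eps_k)$, where $i=i(f(z^k))$.
\end{enumerate}
Germs are evaluated at $q_k$, and $o(1)$ terms are made small by increasing $k$ and shrinking the member.
\end{proposition}

\begin{proof}
We drop the index $k$, mark the next iterate by $+$, and put $\Delta q=q^+-q$. By (F1), the estimates for germs hold on the segment $[q,q^+]$.

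\medskip\noindent\textbf{1. Descent within one fiber.}
Let $\eta=|Dg\,\Delta q|+|\Delta|^2/r$, so that $r\eta=o(|\Delta|)$. By Lemma \ref{lem:haus}, there is $u'\in Y_q$ whose vector in \eqref{eq:X} is within $O(\eta)$ of the vector of $u^+$ in $X_{q^+}$. (If $\eta=0$, take $u'=u^+=u$.) In particular, $J(u')=J(u^+)$. Set
\[
w=u'-u,\qquad z'=z+rw,\qquad\delta=|w|,\qquad\eps=\delta+\eta+\sigma(q,u).
\]
Then (b) holds, because $\chi$ is Lipschitz. By (F2), $r|u^+-u|=O(|\Delta|)$, so $r(\delta+\eta)=O(|\Delta|)=o(1)$. Taylor's formula and \eqref{eq:step} give
\begin{equation}\label{eq:step2}
\Delta=S\Delta q+rw+O(r\eta),\qquad \tau\nabla f(z)=-S\Delta q-rw+\nu+O(r\eta),
\end{equation}
with $S=S(q,u)$. The multiplier $\nu$ is supported in $J(u')$, so $\langle\nu,w\rangle=-\sum_j\nu_j|w_j|$. Using \eqref{eq:S}, we obtain
\[
\tau\langle\nabla f(z),rw\rangle=-(1+o(1))r^2\delta^2-r\sum_j\nu_j|w_j|+O(r^2\eta\delta).
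\]
Apply \eqref{eq:upper} to the increment $rw$. Since $|\partial_jf(z)|\le C(|\Delta|+\nu_j)$, its last term is $o(r^2\delta^2+r\sum_j\nu_j|w_j|)$. As $\bar\tau L<2$, it follows that
\begin{equation}\label{eq:fiberdec}
f(z')-f(z)\le r^2(-c\delta^2+C\eta\delta).
\end{equation}

\noindent\textbf{2. Estimates along an arc.}
There is an arc from $u$ to $u'$ in $Y_q$ whose points $\tilde u$ satisfy $|\tilde u-u|\le\delta$ and $J(\tilde u)\supset J(u)\cap J(u')$. If $\nabla r=0$, take the segment. Otherwise, the equation of the fiber defines a sphere of radius at least $1$ in the linear space $(DP(\nabla r^\perp))^\perp$. Its center lies in the range of $DP$ and so has zero $J$-coordinates. In this case, project the segment radially from the center.

For $\tilde z=P+r\tilde u$, equation \eqref{eq:step2} and the Lipschitz continuity of $\nabla f$ give
\begin{equation}\label{eq:arc0}
\tau\nabla f(\tilde z)+S(q,\tilde u)\Delta q=\nu+O(r(\delta+\eta)).
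\end{equation}
Let $\nu'$ be the part of $\nu$ supported outside $J(u)$. Since $S(q,u')^\top\nu'=0$, we have $S^\top\nu'=O(\delta|\nu'|)$. The distance from $\nu'$ to $\operatorname{range}S\oplus\R^{J(u)}$ is thus at least $|\nu'|/2$, and \eqref{eq:arc0} at $\tilde u=u$ yields $\nu'=O(r\eps)$.

Put $\tilde\eps=\delta+\eta$ if $\tilde u=u'$, and $\tilde\eps=\eps$ at the other points of the arc. The left side of \eqref{eq:arc0} is then within $O(r\tilde\eps)$ of $\R^{J(\tilde u)}$. By \eqref{eq:split}, $\sigma(q,\tilde u)=O(\tilde\eps)$ and $\Delta q+\tau\xi(q,\tilde u)=O(r\tilde\eps)$. For $j=i(f(\tilde z))$, Lemma \ref{lem:vel} gives $\Delta q+\tau\xi_j=O(r(\tilde\eps+\omega_j))$. Applying $Dg$, we get $\tau\omega_j\le\eta+o(\tilde\eps+\omega_j)$. Together with Lemma \ref{lem:levels}, this proves
\begin{equation}\label{eq:arc}
\sigma(q,\tilde u)+\omega_j+|f(\tilde z)-s_j|/r^2+|\Delta q+\tau\xi_j|/r=O(\tilde\eps).
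\end{equation}
The choice $\tilde u=u$ gives (c).

For the rest of the proof, let $i=i(f(z'))$. At $\tilde u=u'$, equations \eqref{eq:arc} and \eqref{eq:step2} give $|\Delta|\le C(|\xi_i|+r(\delta+\eta))$. Using \eqref{eq:xi}, \eqref{eq:slow} and $r(\delta+\eta)=o(1)$, we find $\eta\le C\omega_i+o(\delta+\eta)$. Since $\sigma$ is one of the entries in \eqref{eq:X}, we conclude that
\begin{equation}\label{eq:eta}
\eta\le C\omega_i+o(\delta),\qquad \sigma(q^+,u^+)\le C(\delta+\eta).
\end{equation}

\noindent\textbf{3. The change of $\psi$.}
We claim that, with $0/0=0$,
\begin{equation}\label{eq:Q}
Q:=\psi(q,f(z'))-\psi(q,f(z))\le C\eta-c\,\delta^2/\eps .
\end{equation}
This is clear if $\delta=0$. Fix a large constant $C_1$. If $\delta\ge C_1\eta$, then $f(z)-f(z')\ge cr^2\delta^2$ by \eqref{eq:fiberdec}. Every intermediate level is attained on the arc, so \eqref{eq:arc} and Lemma \ref{lem:levels} give $\partial_s\psi\ge c/(r^2\eps)$ at almost all of these levels. This proves \eqref{eq:Q} in the first case.

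If $\delta<C_1\eta$, it suffices to show $Q\le C\eta$, and we may assume $f(z')>f(z)$. Then $f(z')-f(z)\le Cr^2\eta^2$, and $\omega_i\ge c\eta$ by \eqref{eq:eta}. Each intermediate level $s$ satisfies $|s_{i(s)}-s_i|\le2|s-s_i|\le Cr^2\eta$. By \eqref{eq:xi}, $\omega_{i(s)}=\omega_i+o(\eta)\ge c\eta$. Hence $\partial_s\psi\le C/(r^2\eta)$ at these levels, and $Q\le C\eta$.

Next apply Lemma \ref{lem:haus} to the curves $\{(\psi_0(q,s),\psi(q,s)):s\in\R\}$. Append the resulting germ to $g$ and subtract the limit, obtaining a germ $g^*\to0$. Define $\eta^*\ge\eta$ and $\omega_j^*\ge\omega_j$ as before, with $g^*$ in place of $g$. There is a level $s$ at which $(\psi_0,\psi)(q,s)$ is within $O(\eta^*)$ of $(\psi_0,\psi)(q^+,f(z^+))$. Since $0\le\partial_s\psi\le\partial_s\psi_0$, the choice of $u'$ gives
\[
|\psi(q,s)-\psi(q,f(z'))|\le|\psi_0(q,s)-\psi_0(q,f(z'))|=O(\eta^*).
\]
This yields the first of the following inequalities, and the second is proved as in \eqref{eq:eta}:
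\begin{equation}\label{eq:psi}
\psi(q^+,f(z^+))-\psi(q,f(z))\le Q+C\eta^*,\qquad \eta^*\le C\omega_i^*+o(\delta).
\end{equation}

\noindent\textbf{4. Compensation of the error $\eta^*$.}
Let $e_j=\lim Dg^*\xi_j/\omega_j^*$, with $e_j=0$ if the germ $\omega_j^*$ vanishes. Let $e$ be the piecewise affine map on $[1,N]$ with $e(j)=e_j$. Denote its values at $I(q,f(z))$, $I(q,f(z'))$ and $I(q^+,f(z^+))$ by $E$, $E'$ and $E^+$. If $e_j\ne e_{j+1}$, then
\[
\omega_j^*+\omega_{j+1}^*=O(|Dg^*(\xi_j-\xi_{j+1})|)=o((s_{j+1}-s_j)/r^2).
\]
Thus \eqref{eq:gap} applies on every interval $(s_j,s_{j+1})$ where $e\circ I$ is not constant. Consequently,
\[
|E'-E|\le4|Q|,\qquad \omega_i^*|E'-e_i|=o(|f(z')-s_i|/r^2)=o(\delta+\eta),\qquad E^+-E'=O(\eta).
\]
Also, $g^*(q^+)-g^*(q)=-\tau Dg^*\xi_i+o(\delta+\eta)$ by \eqref{eq:slow} and \eqref{eq:arc}. Since $g^*=o(1)$,
\begin{align*}
\langle E^+,g^*(q^+)\rangle-\langle E,g^*(q)\rangle
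&=\langle E',g^*(q^+)-g^*(q)\rangle+o(\eta+|Q|)\\
&=-(1+o(1))\tau\omega_i^*+o(\delta+\eta+|Q|)\ \le\ -c\eta^*+o(\delta+|Q|).
\end{align*}
Let $V_0(q,u)=\psi(q,f(z))+C_2\langle E,g^*(q)\rangle$. By \eqref{eq:Q}, $Q+|Q|/2\le C\eta-c\delta^2/\eps$. For a sufficiently large constant $C_2$, \eqref{eq:psi} therefore gives
\[
V_0(q^+,u^+)-V_0(q,u)\le-c_0\delta^2/\eps-\eta+o(\delta)
\]
with $c_0>0$. Finally, use $\delta^2/\eps\ge2t\delta-t^2\eps$ and the second estimate in \eqref{eq:eta}. For a small fixed $t>0$, the function $V=V_0+2c_0t^2\sigma$ decreases by at least $c_0t^2\eps$. It is bounded, and $V-\psi=o(1)$ at the iterates by \eqref{eq:free}. This proves (a).
\end{proof}

\subsection{Construction of a frame along the iterates}

We first adapt \cite[Proposition 3.1]{Ding} to unbounded sequences and to distances of order at least one.

\begin{lemma}\label{lem:graph}
There are a set $J$, a type $\mathfrak b$ on some $\R^d$, and a germ $P$ with $P_J=0$, $DP$ bounded and $DP^\top DP\succeq\mathrm{Id}$, together with points $b_k$ for large $k$, such that $\rho_k=|z^k-P(b_k)|$ has the following properties.
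\begin{enumerate}[label=\textup{(\alph*)}]
\item For all $\Omega\in\mathfrak b$ and $K>0$, eventually $\B(b_k,K(1+\rho_k))\subset\Omega$ and $P_j(b_k)\ge K(1+\rho_k)$ for $j\notin J$.
\item $DP(b_k)^\top(z^k-P(b_k))=0$, $b_{k+1}-b_k=O(|\Delta^k|)$, and $|\rho_{k+1}-\rho_k|\le|\Delta^k|$.
\item There is a definable set $\mathcal E$ such that $z^k\in\mathcal E$ for infinitely many $k$, and $\rho_k\le C(1+\dist(z^k,\mathcal E))$ for infinitely many $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Call a nonnegative sequence \emph{small} if, on a member of $\mathcal U$, it is bounded by $C(1+\dist(z^k,\mathcal E))$ for some $C$ and some definable set $\mathcal E$ visited infinitely often. Constants and sums of small sequences are small. The quotient of a small sequence by one that is not small tends to zero along $\mathcal U$.

Let $J$ be the set of $j$ for which $(z_j^k)_k$ is small. Among definable sets $M\subset\{z_J=0\}$ with $\dist(z^k,M)$ small, choose one of least dimension $d$. By the graph decomposition in Appendix \ref{app}, we may assume $M=P(\Omega_0)$, where $\Omega_0\subset\R^d$ is open, $DP$ is bounded, and $\pi\circ P=\mathrm{id}$ for a coordinate projection $\pi$. Choose $p_k\in\Omega_0$ with $|z^k-P(p_k)|$ small, and let $\mathfrak b$ consist of the definable sets $\Omega$ with $\{k:p_k\in\Omega\}\in\mathcal U$.

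Let $\Omega\in\mathfrak b$ with $\Omega\subset\Omega_0$. Then $\dist(p_k,\partial\Omega)$ is not small. Otherwise, lifting a shortest segment from $p_k$ to $\partial\Omega$ would show that $z^k$ is at small distance from $P(\partial\Omega\cap\Omega_0)\cup(\overline M\setminus M)$, a set of dimension less than $d$. Put $\bar\rho(z)=1+|z-P(\pi z)|$ and consider the definable set
\[
\Sigma=\{z:\ \pi z\in\Omega,\ \ \B(\pi z,K\bar\rho(z))\subset\Omega,\ \ z_j\ge K\bar\rho(z)\text{ for }j\notin J\}.
\]
If $|\tilde z^k-z^k|$ is small, then so are $|\pi\tilde z^k-p_k|$ and $\bar\rho(\tilde z^k)$. Hence $\tilde z^k\in\Sigma$ on a member of $\mathcal U$. It follows that $z^k\in\Sigma$ for \emph{all} large $k$. Indeed, otherwise the complement of $\Sigma$ is visited infinitely often, and we could choose all $\tilde z^k$ in that complement at small distance from $z^k$.

Since $|z^k-P(b)|\ge|\pi z^k-b|$, the distance $\rho_k$ from $z^k$ to $M$ is attained at some $b_k\in\B(\pi z^k,\bar\rho(z^k))$, and $1+\rho_k\le\bar\rho(z^k)\le C(1+\rho_k)$. This gives (a), (c), and the first and last parts of (b). By (a) and Lemma \ref{lem:log}, $(1+\rho_k)\|D^2P\|\to0$ on $\B(b_k,4(1+\rho_k))$, a ball containing $b_{k+1}$. On this ball, the map $b\mapsto DP^\top(P-z^k)$ has derivative $DP^\top DP+o(1)$, so it is strongly monotone with modulus $1/2$. It vanishes at $b_k$ and is $O(|\Delta^k|)$ at $b_{k+1}$, which completes (b).
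\end{proof}

Call a germ $l\ge1$ at $\mathfrak b$ \emph{high} if $(1+\rho_k)/l(b_k)\to0$, and \emph{low} otherwise. The constant $1$ is low. The germs $P_j$ for $j\notin J$, and the distances to nonempty nowhere dense definable sets, are high by (a). The limit of a germ can be computed along any subsequence of $(b_k)$, so every low germ is $o$ of every high germ. For low $l$, Lemma \ref{lem:log} then gives
\begin{equation}\label{eq:low}
|\nabla l|+l\|D^2l\|+l\|D^2P\|=o(1).
\end{equation}
We use two kinds of frames.

\paragraph{Ball frames.}
Let $l$ be low, and suppose that $\rho_k\le(\beta-2)l(b_k)$ for infinitely many $k$. The data $\mathfrak b$, $P$ and $r=l$ satisfy (F1)--(F3). For these $k$, consider the map
\[
b\longmapsto DP^\top(P-z^k)+\frac{l^2-|z^k-P|^2}{2l}\,\nabla l\qquad\text{on }\B(b_k,l(b_k)).
\]
By \eqref{eq:low}, its derivative is $DP^\top DP+o(1)$ and its value at $b_k$ is $o(|\rho_k-l(b_k)|)$. By strong monotonicity, it has a zero $b_k'$. Then $b_k'$ and $u_k'=(z^k-P(b_k'))/l(b_k')$ are coordinates of $z^k$, so (F4) holds, and
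\begin{equation}\label{eq:ball}
b_k'-b_k=o(|\rho_k-l(b_k)|),\qquad |u_k'|=\rho_k/l(b_k)+o(1).
\end{equation}
In particular, $b_k'\to\mathfrak b$. The map is uniformly Lipschitz in $z^k$, so $b_{k+1}'-b_k'=O(|\Delta^k|)$ whenever both points are defined. Thus Proposition \ref{prop:lyap} applies.

\paragraph{The sphere frame.}
Suppose that $\rho_k/l(b_k)$ is unbounded for every low $l$. Consider the bands
\[
\{(b,r):\ b\in\Omega,\ l(b)<r<\bar l(b)\},\qquad \Omega\in\mathfrak b,\quad l\text{ low},\quad\bar l\text{ high or }+\infty .
\]
They generate a type $\mathfrak p$ on $\R^{d+1}$: in a cell decomposition compatible with a given definable set and with $\{r=1\}$, take the band between the largest low and the smallest high dividing germ. Together with the germs $P(b)$ and $r$ and with $\beta=2$, this type is a frame. To check (F1) for a given band when $d\ge1$, use Lemma \ref{lem:log} to find a nowhere dense $Z\supset\partial\Omega$ such that $l$ and $\bar l$ change by a factor of at most $2$ on $\B(b,c\dist(b,Z))$. The band with bounds $4l$ and $\min\{\bar l/4,c\dist(\cdot,Z)\}$ then has the required property. The case $d=0$ and the other axioms are immediate.

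The equation of the fiber now reads $DP(b)^\top u=0$ and $|u|=1$. When $\rho_k>0$, we use the coordinates
\[
q_k=(b_k,\rho_k),\qquad u_k=(z^k-P(b_k))/\rho_k .
\]
For each member of $\mathfrak p$ there is a low $l$ such that the member contains $q_k$ for all large $k$ with $\rho_k\ge l(b_k)$. It remains to exclude repeated returns below such a radius.

\begin{lemma}\label{lem:exc}
If $\rho_k/l(b_k)$ is unbounded for every low $l$, then $q_k\to\mathfrak p$.
\end{lemma}

\begin{proof}
Otherwise there is a low $l$ with $\rho_k<l(b_k)$ infinitely often. We use the objects $s_i,\xi_i,\omega_i,\psi,V,\eps_k$ of the sphere frame and put $\bar s_{ij}=(s_i+s_j)/2$. Enlarge $l$, keeping it low, so that the following hold for all large $k$ with $\rho_k\ge l(b_k)$:
\begin{itemize}
\item Proposition \ref{prop:lyap} applies, and the estimates \eqref{eq:slow} for $\xi_i$ and $s_i-s_j$, as well as \eqref{eq:xi} and \eqref{eq:gap}, hold on $\B(q_k,\rho_k/2)$;
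\item $|V(q_k,u_k)-\psi(q_k,f(z^k))|\le1/40$, and each $\psi(q_k,\bar s_{ij}(q_k))$ is within $1/40$ of its limit along $\mathfrak p$.
\end{itemize}
Let $H(b,r)=\log(r/l(b))$ and $H_k=H(q_k)$, with $\log0=-\infty$. Then $H_k<0$ infinitely often and $\limsup H_k=+\infty$. The functions $v_i=-DH\,\xi_i$ are definable. If $H_k\ge0$, Lemmas \ref{lem:graph}(a) and \ref{lem:log} give $r\|DH\|+r^2\|D^2H\|=O(1)$ on $\B(q_k,\rho_k/2)$. Proposition \ref{prop:lyap} and \eqref{eq:xi} then yield
\begin{equation}\label{eq:H}
H_{k+1}-H_k=\tau_kv_{i_k}(q_k)+O(\eps_k),\qquad r^2|v_i-v_j|\le C|s_i-s_j|\quad\text{on that ball},
\end{equation}
where $i_k=i(f(z^k))$.

\medskip\noindent\textbf{1. Choice of a radius.}
An \emph{excursion} is a maximal interval of indices on which $H_k\ge0$. Late excursions begin and end with $H_k=o(1)$, and the increments of $H_k$ on them tend to zero. By Proposition \ref{prop:lyap}(a), the sum of the $\eps_k$ over a late excursion is at most a constant $C_3$.

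Let $K$ be a large constant, to be fixed in part 2. Call a step \emph{radial} if $|H_{k+1}-H_k|>K\eps_k$. In one excursion, the intervals between $H_k$ and $H_{k+1}$ for nonradial steps have total length at most $KC_3$. Put $T=NKC_3+2$, list the excursions that reach height $T+1$, and group them into consecutive blocks of $N$. For each late block, the heights in $[1,T]$ that avoid all its nonradial intervals form a set of measure at least $1$. Hence some height $\log\kappa\in[1,T]$ does so for infinitely many blocks.

In each excursion of such a block, mark the first step crossing $\log\kappa$ upward and the last step crossing it downward. The block then has $2N$ marked steps, all radial and alternating in direction. We also use the ball frame with radius $\kappa l$ and $\beta=e^{T+1}+2$. Write $(b_k',u_k')$ for its coordinates and $\psi^B,V^B$ for its functions $\psi,V$.

\medskip\noindent\textbf{2. Estimates at a marked step.}
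Let $k$ be marked, $i=i_k$ and $\hat q_k=(b_k',\kappa l(b_k'))$. For large $k$, the constants in this part do not depend on $K$ or $\kappa$. The crossing condition, Lemma \ref{lem:graph}(b) and \eqref{eq:low} give $|\rho_k-\kappa l(b_k)|\le2|\Delta^k|$. By \eqref{eq:ball}, $|\hat q_k-q_k|\le3|\Delta^k|$. Furthermore,
\[
|\xi_i||\Delta^k|\le\omega_i+|\Delta^k|^2=O(r\eps_k).
\]
On the segment $[q_k,\hat q_k]$ we have $\nabla s_i=O(|\xi_i(q_k)|)$ and $\nabla v_i=O(|\xi_i(q_k)|/r^2)$. Therefore
\[
f(z^k)-s_i(\hat q_k)=O(r^2\eps_k),\qquad H_{k+1}-H_k=\tau_kv_i(\hat q_k)+O(\eps_k).
\]
For large $K$, the number $v_i(\hat q_k)$ has the sign of the crossing, and $|v_i(\hat q_k)|\ge cK\eps_k$.

Each germ $b\mapsto v_j(b,\kappa l(b))$ has a fixed sign along $\mathfrak b$. Late marked steps of opposite directions thus have distinct indices, whose germs have opposite signs. If $j$ is such an opposite index, \eqref{eq:H} gives $|s_i-s_j|\ge cKr^2\eps_k$ at $\hat q_k$. By \eqref{eq:slow}, the same holds at $q_k$. We now fix $K$ so large that
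\begin{equation}\label{eq:sep}
|f(z^k)-s_i|\le\tfrac14|s_i-s_j|\ \text{ at both $q_k$ and $\hat q_k$},\qquad r^2\omega_i\le|s_i-s_j|\ \text{ at }q_k .
\end{equation}

\noindent\textbf{3. The indices decrease.}
Let $k<k'$ be consecutive marked steps of a late block, with $i=i_k$ and $j=i_{k'}$. We know that $i\ne j$. Suppose that $j>i$.

If step $k$ goes upward, both steps lie in one excursion. By \eqref{eq:sep} and \eqref{eq:gap},
\[
\psi(q_k,f(z^k))\le\psi(q_k,\bar s_{ij}(q_k))-\tfrac18,\qquad \psi(q_{k'},f(z^{k'}))\ge\psi(q_{k'},\bar s_{ij}(q_{k'})).
\]
Thus $V$ increases by at least $\frac18-\frac4{40}>0$ between $k$ and $k'$, which is impossible.

If step $k$ goes downward, the height stays below $T+1$ from $k$ to $k'$, so the ball frame applies throughout. The height is negative at some intermediate index. By \eqref{eq:ball}, $|u'|$ falls from $1+o(1)$ to at most $e^{-1}+o(1)$. Proposition \ref{prop:lyap} shows that $V^B$ drops by a fixed positive amount. On the other hand, \eqref{eq:sep} gives $f(z^k)\le\bar s_{ij}(\hat q_k)$ and $f(z^{k'})\ge\bar s_{ij}(\hat q_{k'})$. The function $\psi^B$ is nondecreasing in the level, and the bounded germ $\psi^B(b,\bar s_{ij}(b,\kappa l(b)))$ has a limit. Hence the drop of $V^B$ is at most $o(1)$, again a contradiction.

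We have obtained $2N$ strictly decreasing indices in $\{1,\dots,N\}$, which is absurd.
\end{proof}

\subsection{Convergence to a critical point}

\begin{theorem}[Convergence of mirror descent with inverse-power potentials]\label{thm:main}
Let $\alpha>0$ and $x^0\in(0,a]^n$. Under Assumptions \ref{ass:F} and \ref{ass:step}, the iterates \eqref{eq:md} satisfy
\[
\sum_{k=0}^\infty|x^{k+1}-x^k|<\infty
\]
and converge to a critical point $x^*\in[0,a]^n$ of $\Psi$. In particular, this holds for the model \eqref{eq:model}, with $\alpha=1$ and the constant $L$ of Lemma \ref{lem:L}.
\end{theorem}

\begin{proof}
If $\rho_k/l(b_k)$ is bounded for some low $l$, use the corresponding ball frame with $\beta$ large. Otherwise, use the sphere frame and Lemma \ref{lem:exc}. In either case, all late iterates have coordinates $(q_k,u_k)$ in one frame, with $q_k$ tending to its type. Proposition \ref{prop:lyap} gives $\sum_k\eps_k<\infty$, so $u_k$ converges to some $u_\infty$.

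Put $r_k=r(q_k)$. We have $r_k\le C(1+\rho_k)$. This is clear in the sphere frame. In the ball frame, $(1+\rho_k)/l(b_k)$ converges by \eqref{eq:ball}, and its limit is positive because $l$ is low.

Let $\mathcal E$ be as in Lemma \ref{lem:graph}(c). The germ $\dist(P+ru_\infty,\mathcal E)/r$ has a limit, and its value at $q_k$ is $\dist(z^k,\mathcal E)/r_k+o(1)$. Since $\mathcal E$ is visited infinitely often, this limit is zero. Thus $\dist(z^k,\mathcal E)=o(r_k)$, and Lemma \ref{lem:graph}(c) shows that $r_k$ is bounded along a subsequence. The germ $r$ has a limit, so the whole sequence $(r_k)$ is bounded. Proposition \ref{prop:lyap}(b) now gives $\sum_k|x^{k+1}-x^k|<\infty$.

The limit $x^*$ satisfies $F(x^*)\le F(x^0)$, so $\nabla F(x^k)\to\nabla F(x^*)$. Let $t_k=\sum_{i<k}\tau_i$. Directly from \eqref{eq:md},
\begin{equation}\label{eq:pixel}
\partial_jF(x^*)>0\ \Rightarrow\ (x_j^k)^{-1-\alpha}\sim\partial_jF(x^*)\,t_k,\qquad \partial_jF(x^*)<0\ \Rightarrow\ x_j^k=a\ \text{ for large }k .
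\end{equation}
This proves \eqref{eq:kkt}.
\end{proof}

\section{Convergence rate and step-size selection}\label{sec:rate}

\subsection{Asymptotics of the objective}

\begin{theorem}[Leading term of the objective gap]\label{thm:rate}
In the setting of Theorem \ref{thm:main}, put $p=1/(1+\alpha)$ and $\mu_j=\max\{\partial_jF(x^*),0\}$. Then
\[
\lim_{k\to\infty}t_k^{\,p}\bigl(F(x^k)-F(x^*)\bigr)=\sum_{j=1}^n\mu_j^{1-p}.
\]
\end{theorem}

\begin{proof}
Let $\Phi$ be definable and $\mathcal C^1$ near $x^*$ in the box, with $\Phi(x^*)=0$. We first prove the Bochnak--\L{}ojasiewicz-type inequality
\begin{equation}\label{eq:BL}
|\Phi(x)|\le C\sum_{j:\,x_j<a}x_j|\partial_j\Phi(x)|\qquad\text{for $x\in(0,a]^n$ near $x^*$}.
\end{equation}
If it fails, there is a definable curve $x(t)\to x^*$, $t\downarrow0$, along which the sum is less than $t|\Phi(x(t))|$. For small $t$, the curve is $\mathcal C^1$ and lies in one open face. By polynomial boundedness, $t|\dot x_j|\le Cx_j$ and $|\Phi(x(t))|\le Ct|\frac d{dt}\Phi(x(t))|$. The chain rule then gives a contradiction.

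Let $\mathsf e_k=F(x^k)-F(x^*)$, which decreases to zero. By \eqref{eq:free}, if $x_j^k<a$, then
\begin{equation}\label{eq:interp}
x_j^k|\partial_jF(x^k)|\le C|\Delta^{k-1}|^{2/(2+\alpha)}|\partial_jF(x^k)|^{\alpha/(2+\alpha)} .
\end{equation}
Taking $\Phi=F-F(x^*)$ in \eqref{eq:BL} and using \eqref{eq:dec}, we obtain $\mathsf e_k^{2+\alpha}\le C(\mathsf e_{k-1}-\mathsf e_k)$, and hence $k\,\mathsf e_{2k}^{2+\alpha}\le C\mathsf e_k$. Since $p(2+\alpha)=1+p$, this reads $((2k)^p\mathsf e_{2k})^{2+\alpha}\le Ck^p\mathsf e_k$. Induction along powers of two and monotonicity give $\mathsf e_k=O(k^{-p})$.

Fix $\epsilon\in(0,1/2)$. By \eqref{eq:dec}, for large $k$ each of the intervals $[(1-\epsilon)k,k]$ and $[k,(1+\epsilon)k]$ contains an index $k'$ with $|\Delta^{k'-1}|^2\le C_\epsilon k^{-1-p}$. Apply \eqref{eq:BL} at $x^{k'}$ to $\Phi(x)=F(x)-F(x^*)-\sum_j\mu_jx_j$. The terms with $\mu_j>0$ are $o(k^{-p})$ by \eqref{eq:pixel}. Those with $\partial_jF(x^*)=0$ are $o(k^{-p})$ by \eqref{eq:interp}. Those with $\partial_jF(x^*)<0$ are absent. Using \eqref{eq:pixel} once more, we get $t_{k'}^p\mathsf e_{k'}\to\sum_j\mu_j^{1-p}$. As $\mathsf e_k$ is monotone and $t_{k'}/t_k=1+O(\epsilon)$, letting $\epsilon\downarrow0$ completes the proof.
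\end{proof}

\subsection{Backtracking and the threshold $2/L$}

The backtracking procedure of \cite[Algorithm 1]{YRG} enforces \eqref{eq:test}. Its accepted steps are bounded below, by \eqref{eq:rel} and the boundedness of $\nabla F$ on sublevel sets. Theorems \ref{thm:main} and \ref{thm:rate} therefore cover it whenever the initial trial step is less than $2/L$. The constant $2$ in Assumption \ref{ass:step} cannot be attained.

\begin{example}
Let $\alpha=1$, $a=2$ and $F(x)=1/x_1+x_1+x_2$, so that $L=1$. Take $\tau_k=2-1/(k+2)$ and $x_2^0=1$, and put $v_k=(x_1^k)^{-2}-1$. For small $v_0\ne0$, iteration \eqref{eq:md} gives
\[
v_k=\frac{(-1)^kv_0}{k+1},\qquad x_2^k=(1+t_k)^{-1/2}.
\]
The second coordinate contributes terms of order $(k+1)^{-3/2}$ both to the decrease of $F$ and to $D_h(x^{k+1},x^k)$. The first contributes $O(v_0^2(k+1)^{-2})$. Thus \eqref{eq:test} holds for all $k$ with some $\gamma>0$, but $\sum_k|x_1^{k+1}-x_1^k|=\infty$.
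\end{example}

\section{Conclusions}\label{sec:end}

Mirror descent with an inverse-power potential has finite length and converges to a critical point, even when the limit is at infinite distance in the Hessian metric. This justifies the inference iteration of \cite{YRG} in the presence of blur, with a larger range of steps and an explicit asymptotic rate. Our argument does not decide whether the iterates converge under backtracking with arbitrarily large trial steps. It also does not cover Burg's entropy, whose flattening map is not definable in a polynomially bounded structure.

\appendix
\section{Functions definable in an $o$-minimal structure}\label{app}

We use the following standard facts \cite{vdDM}. Definable sets admit $\mathcal C^k$ cell decompositions and definable choice, and $\dim(\overline M\setminus M)<\dim M$. A structure is \emph{polynomially bounded} if each definable function of one variable is bounded by a polynomial near $+\infty$. The globally subanalytic sets, with or without all real power functions, give such structures. In such a structure, a definable function $v$ that does not vanish near $0^+$ satisfies $v(t)\sim v_0t^\kappa$ and $tv'(t)/v(t)\to\kappa$ for some $v_0\ne0$ and $\kappa\in\R$.

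Up to a set of smaller dimension, a definable set of dimension $d$ is a finite union of graphs of $\mathcal C^1$ maps with bounded derivative over open subsets of coordinate $d$-planes. To see this, split its smooth part according to the coordinate projection with the largest Jacobian on the tangent space. That projection has finite fibers, and cell decomposition applies to its inverse branches.

The first lemma is \cite[Lemma 2.2]{Ding}. It is applied to germs after extension by zero.

\begin{lemma}\label{lem:log}
Let $g:\R^d\to\R$, $d\ge1$, be definable in a polynomially bounded structure. There is a nonempty closed nowhere dense definable set $Z$ such that $\dist(q,Z)\,|\nabla g(q)|\le C|g(q)|$ outside $Z$.
\end{lemma}

\begin{proof}
Choose $Z$ so that, on each component of its complement, either $g=0$, or $g$ is $\mathcal C^2$ and nonzero and all $\partial_i\log|g|$ and $\partial_i^2\log|g|$ have constant signs. In the second case, fix $i$ and put $\Lambda(q)=\dist(q,Z)|\partial_ig/g|$. Let $q_\pm$ be the points at distance $\dist(q,Z)/2$ from $q$ in the $i$th coordinate direction. Along one of the two segments from $q$ to $q_\pm$, the function $|\partial_i\log|g||$ is nondecreasing. Hence the largest of the four ratios $(g(q_\pm)/g(q))^{\pm1}$, denoted by $\Gamma(q)$, is at least $e^{\Lambda(q)/2}$. If $\Lambda$ were unbounded, the definable function $t\mapsto\inf\{\Gamma(q):\Lambda(q)\ge t\}$ would be finite and at least $e^{t/2}$, which is impossible.
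\end{proof}

The second lemma uses the selection argument of \cite[Lemma 4.2]{Ding}. For related estimates on one-parameter families, see \cite{DD}.

\begin{lemma}\label{lem:haus}
In a frame, let $X_q$ be a definable family of nonempty subsets of a fixed open ball $U$. There is a bounded germ $g$ such that, for $q$ in a member of $\mathfrak q$ and $|q^+-q|\le cr(q)$, the Hausdorff distance satisfies
\[
d_H(X_q,X_{q^+})\le|Dg(q)(q^+-q)|+|q^+-q|^2/r(q)^2 .
\]
\end{lemma}

\begin{proof}
The function $\Xi(q,v)=\dist(v,X_q)$, $v\in U$, is bounded and $1$-Lipschitz in $v$. It is $\mathcal C^1$ on a dense open definable set $O$. On a suitable open member of $\mathfrak q$, each section $O_q$ has a complement of smaller dimension in $U$. By density and the Lipschitz bound, $\Xi$ is then jointly continuous.

For a definable section $v(q)\in O_q$, the chain rule gives
\begin{equation}\label{eq:chain}
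|D_q\Xi(q,v(q))\,w|\le|D[\Xi(q,v(q))]\,w|+|Dv(q)\,w| .
\end{equation}
By \eqref{eq:slow}, no section has $\|D_q\Xi\|\ge1$ on a member. The set $\{D_q\Xi(q,v):v\in O_q\}$ is therefore bounded, and we may assume that its span has constant dimension $d'$. Choose sections $v_1,\dots,v_{d'}$ whose covectors span a parallelotope of at least half the supremal volume. By Cramer's rule, every covector in the set is a combination of these with coefficients of modulus at most $2$. Let $g$ be a sufficiently large constant multiple of $(v_i,\Xi(\cdot,v_i))_{i\le d'}$. By \eqref{eq:chain}, $|D_q\Xi(q,v)w|\le|Dg(q)w|$ for all $v\in O_q$ and all $w$.

Put $w=q^+-q$. By (F1), we may assume that all of the above holds on $[q,q^+]$. By Fubini's theorem, for almost every $v$ we have $(q+tw,v)\in O$ for almost every $t\in[0,1]$. A continuous definable function on $[0,1]$ is absolutely continuous, so
\[
|\Xi(q^+,v)-\Xi(q,v)|\le\int_0^1|Dg(q+tw)w|\,dt\le|Dg(q)w|+|w|^2/r(q)^2,
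\]
where the last step uses \eqref{eq:slow}. By continuity this holds for all $v\in U$, and the supremum of the left side is the Hausdorff distance.
\end{proof}

\end{document}
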